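# Sparse Linear Regression: Robust Null Space Property, Typical Supports, and Minimal Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $m\times n$ design is only known to have the robust null space property (NSP) of order $r$, or equivalently to satisfy the compatibility condition. The existing variable selection guarantees for convex relaxation then require the nonzero coefficients to exceed the noise level $\sigma\sqrt{\log n/m}$ by a factor of order $r$. We ask how many supports need this factor, and show that for every such design they form a fraction of at most $r^2/n$. The reason is that the robust NSP improves itself: outside a small exceptional set of columns, which rarely meets the support, its factor $\sqrt r$ can be replaced by the square root of the number of entries being bounded. On all other supports, $O(\log r)$ truncated $\ell_1$-norm regularized problems and one pruning step produce the oracle estimator at signal strength $\sigma\sqrt{\log r\log n/m}$. This is optimal up to the factor $\sqrt{\log r}$. We also determine the minimax signal strength on typical supports, which changes its order at $n\asymp r^2$.

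## 1 Introduction

We consider the recovery of a vector $\overline x\in\mathbb R^n$ with support $\overline S$ of size $r$ from the observation
$$
b=A\overline x+e, \tag{1}
$$
where $A\in\mathbb R^{m\times n}$ is a fixed design whose columns have norm at most $\sqrt m$, and $e\sim N(\mathbf 0,\sigma^2E)$. We assume that $2\le r\le n/8$, and write $X:=A/\sqrt m$ and $\overline x_{\min}:=\min_{i\in\overline S}|\overline x_i|$. The target is the oracle estimator
$$
x^{\rm o}:=\mathop{\arg\min}_{{\rm supp}(x)\subset\overline S}\|Ax-b\|^2 .
$$
Several sequential convex relaxation algorithms approach it through problems of the form
$$
\min_{x\in\mathbb R^n}\ \frac1{2m}\|Ax-b\|^2+\lambda\sum_{i\notin J}|x_i|, \tag{2}
$$
where $J$ collects the variables selected so far and $\lambda$ is of order $\sigma\sqrt{\log n/m}$. The choice $J=\emptyset$ gives the Lasso (Tibshirani, 1996).

The signal strength needed for variable selection depends on what is assumed about $A$. The Lasso itself requires an irrepresentable condition (Zhao and Yu, 2006), which can be relaxed by refitting (Javanmard and Montanari, 2013). Multi-stage methods reach $x^{\rm o}$ when $\overline x_{\min}\gtrsim\lambda$ under two-sided sparse eigenvalue conditions (Zhang, 2013; Fan et al., 2018). Feng and Zhang (2019) proved selection consistency of concave penalized estimators under a restricted eigenvalue condition (REC) alone.

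A weaker assumption than the REC is the robust NSP of order $r$ (Foucart and Rauhut, 2013): for some $\gamma\in(0,1)$ and $\tau>0$,
$$
\|d_S\|_1\le\gamma\|d_{S^c}\|_1+\tau\sqrt r\,\|Xd\|\qquad\text{for all } d\in\mathbb R^n\text{ and }|S|\le r. \tag{3}
$$
Up to constants, this is the compatibility condition of van de Geer and Bühlmann (2009), imposed on all supports. It bounds the $\ell_1$-norm error of the Lasso by $O(\tau^2r\lambda)$, so thresholding identifies $\overline S$ when
$$
\overline x_{\min}\gtrsim\tau^2r\lambda \tag{4}
$$
(see Bühlmann and van de Geer, 2011). Bi, Yang and Pan (2024) introduced null space conditions into the study of variable selection by sequential convex relaxation. Their algorithm iSCRA-TL1 stops penalizing the largest entries of each iterate, and reaches $x^{\rm o}$ under a restricted version of (3). Their Assumption 1 also implies (4). We know of no guarantee for a polynomial-time method under (3) that improves on (4).

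The origin of the factor $r$ is visible in the condition of Bi, Yang and Pan. It bounds $d$ on the subset $I\subset S$ of variables that are still missing, but it keeps the factor $\sqrt r$ however small $I$ is. For an individual support this loss can be real. This leads to the question studied here: *for a design with the robust NSP, how many supports need the factor $r$ in (4)?*

Existing results for random supports do not answer this question. Candès and Plan (2009) assume random signs and coherence $O(1/\log n)$, whereas (3) allows all pairs of columns to have constant correlation. Chandrasekaran, Meka and Stavropoulos (2025) allow arbitrary designs, but they study prediction, with a sample size of order $r^4$ up to logarithms. The optimal $\ell_\infty$-norm bounds of Chen et al. (2026) concern designs with independent sub-Gaussian entries.

### 1.1 Main contributions

- We prove that (3) implies a localized inequality, with $\sqrt{|H|}$ in place of $\sqrt r$, for index sets $H$ that avoid an exceptional set $B(S)$ of fewer than $r/8$ columns. The set $B(S)$ meets $S$ for at most a fraction $r^2/(7n)$ of all supports $S$ (Theorem 1).

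- We give a polynomial-time sequential convex relaxation algorithm that, on all other supports, returns $x^{\rm o}$ with high probability whenever
$$
\overline x_{\min}\ge C_\gamma\,\tau^2\sigma\sqrt{\log r\,\log n/m}
$$
(Theorem 2 and Corollary 1). The signs and the larger magnitudes are arbitrary. Thus the factor $r$ in (4) becomes $\sqrt{\log r}$, with no eigenvalue or coherence assumption. When $n\gg\tau^2mr^3$, the conclusion also holds under the weaker design condition of Bi, Yang and Pan (Proposition 1).

- We show that, for $n\ge r^{1+c}$, the minimax signal strength on typical supports has the order
$$
\tau\sigma\sqrt{\max\{1,r^2/n\}\,\log n/m}
$$
(Theorems 3 and 4). Hence the restriction $n\gtrsim r^2$ is needed by every method. For fixed $\gamma$ and $\tau$, our algorithm is optimal in this range up to the factor $\sqrt{\log r}$.

### 1.2 Notation

We write $[n]:=\{1,\ldots,n\}$, $E$ for an identity matrix, and $\|\cdot\|$ for the Euclidean norm. For $J\subset[n]$, $J^c$ is its complement and $\mathbf 1_J$ its indicator vector. The symbols $d_J$ and $X_J$ denote the corresponding subvector and column submatrix, and $P_J$ is the orthogonal projector onto the range of $X_J$. The symmetric difference of sets is denoted by $\triangle$. A *support* is a subset of $[n]$ of size $r$, and fractions of supports refer to the uniform distribution. The constant $C_\gamma$ depends only on $\gamma$ and may change between statements. We always put
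$$
\eta:=\frac{1-\gamma}{8},\qquad \rho:=\frac{1+\gamma}{2}=1-4\eta .
$$

### 1.3 Outline of this paper

Section 2 compares the robust NSP with neighboring conditions. Section 3 establishes its localized form. Section 4 presents the algorithm and its guarantees, Section 5 determines the minimal signal strength, and Section 6 concludes. The proofs are in the appendices.

## 2 Robust null space properties

Our standing assumption is the following. The requirement $\tau\ge1$ is harmless, because (3) becomes weaker as $\tau$ grows.

**Assumption 1.** The columns of $X$ have norm at most one, and (3) holds with $\gamma\in(0,1)$ and $\tau\ge1$.

The robust sequential restricted NSP (rSRNSP) used by Bi, Yang and Pan (2024) involves a number $M>0$ and thresholds $\alpha_0\ge\cdots\ge\alpha_{r-1}\ge0$. It requires that
$$
\sum_{i\in I}\min\{|d_i|,\,2M-|d_i|\}\le\gamma\|d_{S^c}\|_1+\tau\sqrt r\,\|Xd\| \tag{5}
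$$
whenever $\emptyset\ne I\subset S$, $|S|=r$ and $\|d_{S^c}\|_\infty\ge\alpha_{r-|I|}$. In their theorems these parameters depend on $\overline x$ and satisfy
$$
M\ge\|\overline x\|_\infty,\qquad \alpha_1\le\min\{\|z\|_\infty\mid Az=A\overline x\}. \tag{6}
$$
The rSRNSP is strictly weaker than (3). In very high dimensions, however, the difference disappears on typical supports.

**Proposition 1.** *Suppose that the columns of $X$ have norm at most one, $\tau\ge1$ and $r\ge1/(2\eta)$. All but a fraction $\eta^{-1}\tau\sqrt{mr^3/n}$ of the supports $\overline S$ have the following property. If the rSRNSP and (6) hold for some $\overline x$ with support $\overline S$, then (3) holds with the constants $2\gamma/(1+\gamma)$ and $2\tau$.*

In contrast, the difference between (3) and the REC persists on typical supports. The next example also shows that iSCRA-TL1 can need the factor $r$ on almost every support.

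**Example 1.** Let $m=n$, and let $u_1,\ldots,u_n$ be the standard basis. Put $X_1=u_1$ and $X_j=\frac35u_1+\frac45u_j$ for $j\ge2$. For $|S|\le r$,
$$
\|d_{S\setminus\{1\}}\|_1\le\tfrac54\sqrt r\,\|Xd\|,\qquad |d_1|\le\|Xd\|+\tfrac35\textstyle\sum_{j\ge2}|d_j| ,
$$
so Assumption 1 holds with $\gamma=3/5$ and $\tau=3$. Take any support $\overline S$ that does not contain the index $1$.

**(1) The restricted eigenvalue is $O(1/r)$.** The vector $d=u_1-\frac5{3r}\mathbf 1_{\overline S}$ is $(r+1)$-sparse. It satisfies $\|d_{\overline S^c}\|_1\le\|d_{\overline S}\|_1$, $\|d\|\ge1$ and $\|Xd\|^2=16/(9r)$.

**(2) The largest Lasso entry is false.** Let $\overline x=a\mathbf 1_{\overline S}$ with $\lambda\le a\le(3r/16-1)\lambda$, and suppose that $\varepsilon:=e/\sqrt m$ satisfies $\|\varepsilon\|_\infty\le\lambda/4$. Define $z$ by
$$
z_1=\Big(\frac{3r}8-1\Big)\lambda+\varepsilon_1-\frac34\sum_{j\in\overline S}\varepsilon_j,\qquad z_j=a-\frac{5\lambda}8+\frac{5\varepsilon_j}4\quad(j\in\overline S),
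$$
and $z_j=0$ otherwise. Then $z_1>z_j>0$ for all $j\in\overline S$. The residual $b/\sqrt m-Xz$ equals $\lambda$ in coordinate $1$, $\lambda/2$ on $\overline S$, and $\varepsilon_j$ elsewhere. Its inner product with $X_j$ is $\lambda$ for $j\in\overline S\cup\{1\}$, and is at most $4\lambda/5$ in modulus for other $j$. Hence $z$ is the Lasso estimator.

The exact version of iSCRA-TL1 therefore leaves the index $1$ unpenalized in all later iterations. Since $\langle A_1,b-Ax^{\rm o}\rangle\ne0$ almost surely, none of its iterates equals $x^{\rm o}$.

## 3 A localized robust null space property

**Definition 1.** Let $S$ be a support and $B\subset[n]$. We say that $A$ has the *localized robust NSP* at $S$, with exceptional set $B$ and constant $K$, if
$$
\|d_H\|_1\le\rho\,\|d_{(S\cup B\cup H)^c}\|_1+\sqrt{K|H|}\,\|Xd\| \tag{7}
$$
for all $d\in\mathbb R^n$ and all $H\subset B^c$ with $|H\setminus S|\le\eta r$.

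The entries of $d$ on $S\cup B$ do not appear in the $\ell_1$-norm on the right side of (7). This matters because problem (2) does not penalize the selected variables.

**Theorem 1.** *Suppose that Assumption 1 holds. Fix $k\in[r]$ and let*
$$
K:=\frac{2\tau^2r}{\eta k}. \tag{8}
$$
*Then one can assign to every support $S$ a set $B_k(S)\subset[n]$ such that*

*(i) $|B_k(S)|\le\eta k$;*

*(ii) $A$ has the localized robust NSP at $S$ with exceptional set $B_k(S)$ and constant $K$;*

*(iii) for a uniformly random support $S$,*
$$
\mathbb P\{S\cap B_k(S)\ne\emptyset\}\le\mathbb E|S\cap B_k(S)|\le\frac{\eta kr}{n-r+1}\le\frac{kr}{7n}.
$$

We call $S$ *$k$-typical* if $S\cap B_k(S)=\emptyset$. The main case is $k=r$, where $K=2\tau^2/\eta$ does not depend on $r$.

**Remark 1. (a)** The exceptional set cannot be omitted. In Example 1, the vector $d$ of part (1) violates (7) with $H=\{1\}$ whenever $K<9r/16$.

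**(b)** The support need not be uniformly distributed. Suppose that $\mathbb P\{S=J\cup\{i\}\}\le p\,\mathbb P\{J\subset S\}$ for all $|J|=r-1$ and $i\notin J$. The proof then gives $\mathbb E|S\cap B_k(S)|\le\eta krp$. For instance, if one variable is drawn uniformly and independently from each of $r$ disjoint lists of size $N$, then $p=1/N$.

**(c)** The proof combines two classical ideas. The first is to superpose violating vectors with random signs, as in the factorization theorems of Nikishin (1970) and Maurey (1974) and in Bourgain and Tzafriri (1987). The second is the double counting behind the sampling lemma of Gärtner and Welzl (2001). Small exceptional sets of columns were used for prediction by Kelner et al. (2023) and, together with an exchangeability argument, by Chandrasekaran, Meka and Stavropoulos (2025). Our set depends on $S$ and is never computed. The key point is to define it so that it does not change when an element of $S\cap B_k(S)$ is deleted from $S$.

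## 4 Sequential convex relaxation on typical supports

### 4.1 The algorithm

We use the capped $\ell_1$ iteration of Zhang (2013), with two changes. Both are needed because false variables in $B_k(\overline S)$ may stay selected throughout the iteration.

First, which of these variables are selected depends on the noise. We therefore give each iteration an independent copy of the response, obtained by Gaussian splitting (see Rasines and Young, 2023; Neufeld et al., 2024). Second, a final test removes them.

---

**Algorithm 1** (capped $\ell_1$ relaxation with splitting and pruning)

**Input:** $A,b,r,\gamma,\tau,\sigma$ and $k\in[r]$. With $K$ from (8), set $J^0:=\emptyset$ and
$$
T:=2+\Big\lfloor\frac{\log r}{\log(1/\eta)}\Big\rfloor,\qquad \lambda_0:=\sigma\sqrt{\frac{8T\log n}{m}},\qquad \lambda:=\frac{\lambda_0}{\eta},\qquad \theta:=\frac{K\lambda}{\eta^2}.
$$

**1)** Draw independent $g^1,\ldots,g^T\sim N(\mathbf 0,E)$ with average $\overline g$. Set $b^t:=b+\sigma\sqrt T(g^t-\overline g)$.

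**2)** For $t=1,\ldots,T-1$, let $x^t$ solve (2) with $(b,J)$ replaced by $(b^t,J^{t-1})$. Set $J^t:=\{i\mid|x^t_i|>\theta\}$.

**3)** With $J:=J^{T-1}$, compute $\Omega:=(X_J^\top X_J)^{-1}$ and $c:=\Omega X_J^\top b^T/\sqrt m$. Set $\widehat S:=\{i\in J\mid|c_i|>\lambda_0\sqrt{\Omega_{ii}}\}$.

**Output:** the least-squares estimator of $b$ with support in $\widehat S$.

---

If the inverse in step 3 does not exist, the algorithm reports failure. If a subproblem has several solutions, any fixed measurable rule may choose among them.

### 4.2 Theoretical certificates of Algorithm 1

Write $B:=B_k(\overline S)$. We impose the signal condition
$$
|\overline x_i|\ge2\theta\ \ \text{for } i\in\overline S\setminus B,\qquad |\overline x_i|\ge2r\theta\ \ \text{for } i\in\overline S\cap B. \tag{9}
$$
Progress is measured by the number of selection errors outside $B$. We call a pair $(J,h)$ *admissible* if either $(J,h)=(\emptyset,r)$, or
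$$
0<h\le\eta r,\qquad \overline S\cap B\subset J,\qquad |(J\triangle\overline S)\setminus B|\le h .
$$

**Proposition 2.** *Suppose that Assumption 1 and (9) hold, and let $(J,h)$ be a fixed admissible pair. Let $z$ solve (2) with a response $b'\sim N(A\overline x,T\sigma^2E)$, and put $J^+:=\{i\mid|z_i|>\theta\}$. Then $(J^+,\eta h)$ is admissible with probability at least $1-5n^{-3}$.*

Iterating this contraction gives a result that holds for every support.

**Theorem 2.** *Under Assumption 1 and (9), with probability at least $1-5n^{-2}$, Algorithm 1 finds $\widehat S=\overline S$ and returns $x^{\rm o}$.*

On a $k$-typical support the second condition in (9) is void. Theorem 1(iii) therefore yields the answer to our question.

**Corollary 1.** *Suppose that Assumption 1 holds and $k\in[r]$. For all but a fraction $kr/(7n)$ of the supports $\overline S$, and for every $\overline x$ with support $\overline S$ such that*
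$$
\overline x_{\min}\ge\frac{4\tau^2}{\eta^4}\cdot\frac rk\cdot\sigma\sqrt{\frac{8T\log n}{m}},
$$
*Algorithm 1 returns $x^{\rm o}$ with probability at least $1-5n^{-2}$. In particular, for $k=r$ the excluded fraction is at most $r^2/(7n)$, and it suffices that $\overline x_{\min}\ge C_\gamma\tau^2\sigma\sqrt{\log r\log n/m}$.*

**Remark 2. (a)** The excluded supports depend only on the design and on $(r,k,\gamma,\tau)$. The values of $\overline x$ may be chosen after its support is known.

**(b)** Theorem 2 with $k=r$ remains informative when $n\ll r^2$. On average over supports, at most $r^2/(7n)$ of the $r$ true coefficients need the larger bound in (9).

**(c)** Let $r\ge1/(2\eta)$. By Proposition 1, Corollary 1 also holds when (3) is replaced by the rSRNSP with (6). The algorithm is then run with the constants $2\gamma/(1+\gamma)$ and $2\tau$, and the excluded fraction increases by $\eta^{-1}\tau\sqrt{mr^3/n}$.

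## 5 Minimal signal strength on typical supports

If computation is disregarded, Theorem 1 gives a slightly better bound.

**Theorem 3.** *Suppose that Assumption 1 holds, $\overline S$ is $k$-typical, and $\overline x_{\min}\ge4\eta^{-1}\sigma\sqrt{K\log n/m}$. Then, with probability at least $1-4n^{-3}$, $x^{\rm o}$ is the unique minimizer of $\|Ax-b\|$ subject to $\|x\|_0\le r$.*

The next theorem applies to all estimators, including randomized ones.

**Theorem 4.** *Let $\gamma\in(0,1)$, $\tau\ge4$, $2\le k\le r$ and $m\ge C_\gamma r\log n$. There is a design satisfying Assumption 1, with all columns of $X$ of unit norm, for which the following holds. Suppose that, for all but a fraction $\delta$ of the supports $S$, an estimator identifies $S$ with probability at least $0.9$ when $\overline x=a\mathbf 1_S$.*

*(i) If $\delta\le1/8$, then $a^2\ge\tau^2\sigma^2\log n/(32m)$.*

*(ii) If $kr\le n/2$ and $\delta\le kr/(8n)$, then $a^2\ge\tau^2\sigma^2(r/k)\log k/(8m)$.*

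**Remark 3. (a)** Fix $\gamma$, $c>0$ and an excluded fraction $\delta\in(0,1/32]$. Let $n\ge r^{1+c}$ with $r$ large. Apply Theorem 3 with $k=\min\{r,\lceil\delta n/r\rceil\}$. For the lower bound, apply Theorem 4(ii) with $k=\lceil8\delta n/r\rceil$ if this is at most $r$, and Theorem 4(i) otherwise. The two bounds match: the minimal signal strength over designs satisfying Assumption 1 has the order $\tau\sigma\sqrt{\max\{1,r^2/n\}\log n/m}$.

**(b)** The factor $\tau^2r/k$ in Corollary 1 is inherent in iterations of the form (2). Delete the last row of the matrix (19) below, which preserves Assumption 1, and let the noise vanish. The first $k$ coordinates then decouple. A true coefficient among them of size at most $\tau^2(r/k)\lambda/4$ is estimated by zero for as long as it is penalized.

## 6 Conclusions

Under the robust NSP alone, the factor $r$ in the signal condition is needed on at most a fraction $r^2/n$ of the supports. On the others, a logarithmic number of truncated $\ell_1$-norm regularized problems leads to the oracle estimator at nearly the minimax signal strength. For $n\gtrsim r^2$, our polynomial-time bound exceeds the minimax one by a factor $\tau\sqrt{\log r}$, and Algorithm 1 uses Gaussian noise of known variance. We do not know whether these two limitations can be removed.

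## Appendix A. Some lemmas

The first lemma extends (3) to sets slightly larger than $r$.

**Lemma 1.** *Under Assumption 1, if $|U|\le(1+2\eta)r$, then for all $d$,*
$$
\|d_U\|_1\le\rho\|d_{U^c}\|_1+\tau\sqrt{2r}\,\|Xd\|.
$$
*In particular, $X_U$ has full column rank.*

*Proof.* Let $S$ index the $r$ largest entries of $d$ in modulus. Then $\|d_U\|_1\le(1+2\eta)\|d_S\|_1$, and (3) gives $(1+\gamma)\|d_S\|_1\le\gamma\|d\|_1+\tau\sqrt r\|Xd\|$. Combining the two,
$$
(1-2\eta\gamma)\|d_U\|_1\le(1+2\eta)\big(\gamma\|d_{U^c}\|_1+\tau\sqrt r\|Xd\|\big).
$$
The inequality $(1+2\eta)\gamma\le\rho(1-2\eta\gamma)$ is equivalent to $\gamma(3+\gamma)\le4$, so it holds. Also, $2\eta\le1/4$ and $2\eta\gamma\le1/16$ imply $(1+2\eta)/(1-2\eta\gamma)\le4/3<\sqrt2$. ∎

For $H\subset U\subset[n]$, define
$$
W(H,U):=\sup_{d\in\mathbb R^n}\big\{2\|d_H\|_1-2\rho\|d_{U^c}\|_1-\|Xd\|^2\big\}\in[0,\infty].
$$

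**Lemma 2.** *(i) For $w\ge0$, we have $W(H,U)\le w$ if and only if $\|d_H\|_1\le\rho\|d_{U^c}\|_1+\sqrt w\|Xd\|$ for all $d$.*

*(ii) $W(H,U)$ is nondecreasing in $U$, and $W(\emptyset,U)=0$.*

*(iii) If $H,H'\subset U$ are disjoint, then $W(H\cup H',U)\ge W(H,U)+W(H',U)$.*

*Proof.* Part (i) follows by replacing $d$ with $td$ and maximizing over $t\ge0$. Part (ii) is immediate.

For (iii), take any $d$ and $d'$, and average the objective of $W(H\cup H',U)$ over the two vectors $d\pm d'$. The average of $|d_i\pm d_i'|$ is $\max\{|d_i|,|d_i'|\}$. We bound it below by $|d_i|$ on $H$ and by $|d_i'|$ on $H'$, and above by $|d_i|+|d_i'|$ on $U^c$. The average of $\|X(d\pm d')\|^2$ is $\|Xd\|^2+\|Xd'\|^2$. Hence the average objective is at least the objective of $W(H,U)$ at $d$ plus that of $W(H',U)$ at $d'$. ∎

The last lemma is a standard testing bound.

**Lemma 3.** *Let $\mathbb P_j=N(\mu_j,\nu^2E)$ for $j=0,\ldots,N$, with $\|\mu_j-\mu_0\|\le D\nu$. If a test outputs $j$ with $\mathbb P_j$-probability at least $0.9$ for every $j\in[N]$, then $D^2\ge\log(0.81N)$.*

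*Proof.* Let $\mathcal D_j$ be the event that the test outputs $j$. The likelihood ratio $d\mathbb P_j/d\mathbb P_0$ has second moment at most $e^{D^2}$ under $\mathbb P_0$. Two applications of the Cauchy–Schwarz inequality give
$$
0.9N\le e^{D^2/2}\sum_{j=1}^N\sqrt{\mathbb P_0(\mathcal D_j)}\le e^{D^2/2}\sqrt N. \qquad∎
$$

## Appendix B. Proofs for Sections 2 and 3

### B.1 Proof of Proposition 1

Let $\Pi$ be the orthogonal projector onto the row space of $A$. Since $A\Pi\overline x=A\overline x$, condition (6) gives
$$
\alpha_1\le\|\Pi\overline x\|\le M\sum_{i\in\overline S}\sqrt{\Pi_{ii}} .
$$
As ${\rm tr}\,\Pi\le m$, the last sum has mean at most $r\sqrt{m/n}$ over all supports. By Markov's inequality, it is at most $\eta/(\tau\sqrt r)$ outside the stated fraction. For the remaining supports, $\alpha_1\le\eta M/(\tau\sqrt r)$.

Take any support $S$ and any $d$ with $d_S\ne0$, scaled so that $\|d_S\|_\infty=M$. Let $I$ index the $r-1$ largest entries of $d_S$ in modulus. Increase the modulus of one entry of $d_{S^c}$ by $\alpha_1$, and apply (5) to the resulting vector. This gives
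$$
(1-1/r)\|d_S\|_1\le\|d_I\|_1\le\gamma\|d_{S^c}\|_1+\tau\sqrt r\|Xd\|+(\gamma+\tau\sqrt r)\alpha_1 .
$$
The last term is at most $2\eta M\le2\eta\|d_S\|_1$. Since $1-1/r-2\eta\ge(1+\gamma)/2$, the claimed inequality holds for $|S|=r$, and hence for $|S|\le r$. ∎

### B.2 Proof of Theorem 1

Fix a linear order on the family $\mathcal B:=\{B\subset[n]\mid|B|\le2\eta r\}$. For $|J|\le r$ and $B\in\mathcal B$, put
$$
\Psi_J(B):=W(B,J\cup B)-K|B| .
$$
By Lemmas 1 and 2(i),
$$
W(H,U)\le2\tau^2r=K\eta k\qquad\text{whenever } H\subset U\text{ and }|U|\le(1+2\eta)r. \tag{10}
$$
Thus $\Psi_J$ is finite. Let $B_k(J)$ be its first maximizer in $\mathcal B$.

*Part (i).* We have $\Psi_J(B_k(J))\ge\Psi_J(\emptyset)=0$. Together with (10), this gives $|B_k(J)|\le\eta k$ for all $|J|\le r$.

*Part (ii).* Let $B:=B_k(S)$, let $H\subset B^c$ satisfy $|H\setminus S|\le\eta r$, and put $U:=S\cup B\cup H$. Then $|U|\le(1+2\eta)r$. By Lemma 2(i), it suffices to prove that $W(H,U)\le K|H|$.

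If $|H|>\eta r$, this follows from (10). Otherwise $B\cup H\in\mathcal B$, and parts (ii) and (iii) of Lemma 2 give
$$
\Psi_S(B\cup H)\ge W(B,S\cup B)+W(H,U)-K|B|-K|H|=\Psi_S(B)+W(H,U)-K|H| .
$$
The claim follows because $B$ maximizes $\Psi_S$.

*Part (iii).* Let $i\in S\cap B_k(S)$ and $J:=S\setminus\{i\}$. By Lemma 2(ii), $\Psi_J\le\Psi_S$ on $\mathcal B$. Equality holds at $B_k(S)$, because $J\cup B_k(S)=S\cup B_k(S)$. Therefore $B_k(S)$ maximizes $\Psi_J$, and every maximizer of $\Psi_J$ also maximizes $\Psi_S$. The first maximizers must then coincide, so
$$
i\in B_k(S)=B_k(J).
$$
With $p$ as in Remark 1(b), it follows that
$$
\mathbb E|S\cap B_k(S)|\le\sum_{|J|=r-1}\ \sum_{i\in B_k(J)\setminus J}\mathbb P\{S=J\cup\{i\}\}\le\eta kp\sum_{|J|=r-1}\mathbb P\{J\subset S\}=\eta kpr .
$$
For the uniform distribution, $p=1/(n-r+1)$. The final bound uses $\eta<1/8$ and $r\le n/8$. ∎

## Appendix C. Proofs for the main results of Sections 4 and 5

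### C.1 Proof of Proposition 2

Put
$$
I:=\overline S\setminus J,\qquad F:=J\setminus(\overline S\cup B),\qquad R:=(\overline S\cup J)^c,\qquad U:=\overline S\cup B\cup F .
$$
Then $J^c=I\cup R$, $J\subset U$ and $U^c\subset R$. Admissibility gives $|I|+|F|\le h\le r$ and $|F|\le\eta r$, so $|U|\le(1+2\eta)r$. Note also that $K\ge2\tau^2/\eta\ge16$.

*Step 1: inequalities for the design.* For every $d\in\mathbb R^n$,
$$
\|d_I\|_1\le\rho\|d_R\|_1+\sqrt{Kh}\,\|Xd\|, \tag{11}
$$
$$
\|d_G\|_1\le\rho\|d_R\|_1+\sqrt{K(|G|+h)}\,\|Xd\|\qquad(G\subset U\setminus B), \tag{12}
$$
$$
|d_i|\le\rho\|d_R\|_1+\sqrt{Kr}\,\|Xd\|\qquad(i\in U). \tag{13}
$$
If $(J,h)=(\emptyset,r)$, then (11) follows from (3). Otherwise $I\cap B=\emptyset$, and (11) follows from (7) with $H=I\cup F$. Inequality (12) follows from (7) with $H=G\cup F$, and (13) follows from Lemma 1.

*Step 2: the noise.* Write $b'/\sqrt m=X\overline x+\varepsilon$, where $\varepsilon\sim N(\mathbf 0,\nu^2E)$ and $\nu^2=T\sigma^2/m$. Then $\lambda_0=\nu\sqrt{8\log n}$.

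By Lemma 1, $\Omega:=(X_J^\top X_J)^{-1}$ exists. Let $w$ be the vector supported in $J$ with $Xw=P_J\varepsilon$, with $w=0$ if $J=\emptyset$. Put $\varepsilon^\perp:=\varepsilon-Xw$. Consider the event
$$
\|X^\top\varepsilon^\perp\|_\infty\le\lambda_0,\qquad \langle u,w_J\rangle\le\lambda_0\sqrt{\|u\|_0\,u^\top\Omega u}\quad\text{for all }u\in\{0,\pm1\}^J. \tag{14}
$$
Each $\langle X_j,\varepsilon^\perp\rangle$ is centered Gaussian with variance at most $\nu^2$. Each $\langle u,w_J\rangle$ is centered Gaussian with variance $\nu^2u^\top\Omega u$. So (14) fails with probability at most
$$
2n\cdot n^{-4}+\sum_{j\ge1}(2n)^jn^{-4j}\le5n^{-3}.
$$

Assume (14) from now on. We have
$$
u^\top\Omega u=\max\{\langle u,d_J\rangle^2\mid{\rm supp}(d)\subset J,\ \|Xd\|\le1\},
$$
and every such $d$ vanishes on $R$. By (12) and (13),
$$
u^\top\Omega u\le K(\|u\|_0+h)\ \text{ if }u\in\{0,\pm1\}^J\text{ vanishes on }B,\qquad \Omega_{ii}\le Kr\ \text{ for }i\in J. \tag{15}
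$$
Consequently,
$$
\|w_G\|_1\le\lambda_0\sqrt{K|G|(|G|+h)}\ \text{ for }G\subset B^c,\qquad \|w\|_\infty\le\lambda_0\sqrt{Kr}. \tag{16}
$$

*Step 3: error bounds.* Let $d:=z-\overline x-w$. The optimality condition for $z$ reads $X^\top(\varepsilon^\perp-Xd)=\lambda s$, where $s$ is a subgradient of $x\mapsto\|x_{J^c}\|_1$ at $z$. Since $w_{J^c}=0$,
$$
\langle s,d\rangle\ge\|z_{J^c}\|_1-\|\overline x_{J^c}\|_1\ge\|d_R\|_1-\|d_I\|_1 .
$$
Since $X_J^\top\varepsilon^\perp=0$ and $\lambda_0=\eta\lambda$, we also have $\langle\varepsilon^\perp,Xd\rangle\le\eta\lambda(\|d_I\|_1+\|d_R\|_1)$. Therefore
$$
\|Xd\|^2+(1-\eta)\lambda\|d_R\|_1\le(1+\eta)\lambda\|d_I\|_1 .
$$
Insert (11), and use $(1-\eta)-(1+\eta)\rho\ge2\eta$ and $1+\eta\le9/8$. This yields
$$
\|Xd\|^2+2\eta\lambda\|d_R\|_1\le\tfrac98\lambda\sqrt{Kh}\,\|Xd\| ,
$$
and hence
$$
\|Xd\|\le\frac98\lambda\sqrt{Kh},\qquad \|d_R\|_1\le\frac{81}{512}\cdot\frac{K\lambda h}{\eta}\le\frac{K\lambda h}{6\eta}. \tag{17}
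$$

*Step 4: counting the new errors.* Let $G:=(J^+\triangle\overline S)\setminus B$ and $g:=|G|$. Suppose that $g>\eta h$. By (9), every $i\in G$ satisfies $|d_i+w_i|=|z_i-\overline x_i|\ge\theta$. Split $G$ into $G\cap U$ and $G\setminus U\subset R$. Then (12) and (16) give
$$
\theta g\le2\|d_R\|_1+\sqrt{K(g+h)}\,\big(\|Xd\|+\lambda_0\sqrt g\big). \tag{18}
$$
Now use $h<g/\eta$ and (17). The first term on the right is at most $\theta g/3$. For the second term,
$$
g+h\le\frac{9g}{8\eta},\qquad \|Xd\|+\lambda_0\sqrt g\le\frac54\lambda\sqrt{Kg/\eta},
$$
so it is at most $2K\lambda g/\eta\le\theta g/4$. This contradicts (18). Thus $g\le\eta h$.

Finally, let $i\in\overline S\cap B$. By (13), (16), (17) and $h\le r$,
$$
|z_i-\overline x_i|\le\frac{K\lambda r}{6\eta}+\frac54K\lambda r\le\frac{r\theta}2 .
$$
Since $|\overline x_i|\ge2r\theta$, we get $i\in J^+$. So $(J^+,\eta h)$ is admissible. ∎

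### C.2 Proof of Theorem 2

The vectors $b^1,\ldots,b^T$ are jointly Gaussian with mean $A\overline x$, and
$$
{\rm Cov}(b^s,b^t)=\sigma^2E+\sigma^2T\big(\mathbb I_{\{s=t\}}-1/T\big)E=\mathbb I_{\{s=t\}}\,T\sigma^2E .
$$
They are therefore independent, and $b^t$ is independent of $J^{t-1}$.

Starting from $(\emptyset,r)$, apply Proposition 2 conditionally at each iteration. With probability at least $1-5(T-1)n^{-3}$, the pair $(J,h):=(J^{T-1},\eta^{T-1}r)$ is admissible. The choice of $T$ gives $h<1$, so
$$
\overline S\subset J\subset\overline S\cup B .
$$

Apply Steps 1 and 2 of Appendix C.1 to this pair and to $b^T$. Except with conditional probability $5n^{-3}$, we have $c=\overline x_J+w_J$ with $|w_i|\le\lambda_0\sqrt{\Omega_{ii}}$ for all $i\in J$. Thus every index in $J\setminus\overline S$ is discarded.

By (15), $\Omega_{ii}\le2K$ on $\overline S\setminus B$ and $\Omega_{ii}\le Kr$ on $\overline S\cap B$. In both cases (9) gives $|\overline x_i|>2\lambda_0\sqrt{\Omega_{ii}}$, so every index in $\overline S$ is retained. Hence $\widehat S=\overline S$ and the output is $x^{\rm o}$. The total failure probability is at most $5Tn^{-3}\le5n^{-2}$. ∎

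### C.3 Proof of Theorem 3

Put $a:=\overline x_{\min}$, $\nu:=\sigma/\sqrt m$, $\varepsilon:=e/\sqrt m$ and $B:=B_k(\overline S)$. By (7) with $H=\{i\}$, each $x^{\rm o}_i-\overline x_i$ has variance at most $K\nu^2$. So $\min_{i\in\overline S}|x_i^{\rm o}|\ge a/2$ except with probability $2n^{-3}$.

For $F\subset\overline S^c$, the projector $Q_F:=P_{\overline S\cup F}-P_{\overline S}$ has rank at most $|F|$. Since $\mathbb E\exp(\chi^2_f/4)=2^{f/2}$, a union bound shows that
$$
\|Q_F\varepsilon\|^2\le20\nu^2|F|\log n\qquad\text{for all }F,
$$
except with probability $2n^{-3}$. Assume both events.

Let $\widehat x$ be a minimizer, and put $I:=\overline S\setminus{\rm supp}(\widehat x)$, $F:={\rm supp}(\widehat x)\setminus\overline S$ and $s:=|I|\ge|F|$. If $s=0$, then $\widehat x=x^{\rm o}$. Suppose that $s\ge1$, and put $d:=\widehat x-x^{\rm o}$. Comparing the two residuals gives $\|Xd\|^2\le2\langle Q_F\varepsilon,Xd\rangle$, so
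$$
\|Xd\|\le2\nu\sqrt{20s\log n}.
$$

If $s\le\eta r$, then (7) with $H=I\cup(F\setminus B)$ gives $\|d_I\|_1\le\sqrt{2Ks}\|Xd\|$. If $s>\eta r$, apply (3) to the $r$ largest entries of the $2r$-sparse vector $d$. This gives $(1-\gamma)\|d_I\|_1\le\tau\sqrt r\|Xd\|\le\sqrt{Ks}\|Xd\|$. In both cases,
$$
\frac{sa}2\le\|d_I\|_1\le\frac{\sqrt{2Ks}}{8\eta}\|Xd\| .
$$
Hence $a\le\sqrt{10}\,\eta^{-1}\nu\sqrt{K\log n}$, contrary to the assumption. ∎

### C.4 Proof of Theorem 4

By Foucart and Rauhut (2013, Theorems 6.13 and 9.2), there is a matrix $\Phi$ with $n-k$ unit columns and at most $C_\gamma r\log n$ rows that satisfies (3) with the constants $\gamma$ and $2$. A normalized random sign matrix has this property with positive probability. Put $t_1:=2\sqrt{k/r}/\tau\le1$ and $t_2:=4/\tau\le1$, and let
$$
X:=\begin{pmatrix}t_1E&0\\0&t_2\Phi\\ \sqrt{1-t_1^2}\,\mathbf 1^\top&\sqrt{1-t_2^2}\,\mathbf 1^\top\end{pmatrix}, \tag{19}
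$$
where $E$ is $k\times k$. Pad $\Phi$ with zero rows so that $X$ has $m$ rows. All columns have unit norm. For $|S|\le r$,
$$
\|d_{S\cap[k]}\|_1\le\frac{\sqrt k}{t_1}\|Xd\|,\qquad \|d_{S\setminus[k]}\|_1\le\gamma\|d_{S^c}\|_1+\frac{2\sqrt r}{t_2}\|Xd\| .
$$
Both coefficients of $\|Xd\|$ equal $\tau\sqrt r/2$, so (3) holds. Put $\nu:=\sigma/\sqrt m$, and call a support *good* if the estimator identifies it with probability at least $0.9$.

*Part (i).* By averaging, there is a set $J$ of size $r-1$ such that $J\cup\{j\}$ is good for at least $\frac78(n-r+1)$ indices $j\notin J$. Since $k\le r\le n/8$, at least $n/2$ of them lie outside $[k]$. The corresponding means $aX\mathbf 1_{J\cup\{j\}}$ are at distance $|a|t_2$ from a common point. Lemma 3 gives
$$
a^2t_2^2/\nu^2\ge\log(0.4n)\ge\tfrac12\log n .
$$

*Part (ii).* The fraction of supports that contain exactly one element of $[k]$ is
$$
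\frac{k\binom{n-k}{r-1}}{\binom nr}\ge\frac{kr}n\Big(1-\frac{(k-1)(r-1)}{n-1}\Big)\ge\frac{kr}{2n}.
$$
At least three quarters of these supports are therefore good. So there is $J\subset[n]\setminus[k]$ of size $r-1$ such that $J\cup\{j\}$ is good for $N\ge\lceil3k/4\rceil$ indices $j\in[k]$. The corresponding means are at distance $|a|t_1$ from a common point. Since $0.81\lceil3k/4\rceil\ge\sqrt k$ for $k\ge2$, Lemma 3 gives $a^2t_1^2/\nu^2\ge\frac12\log k$. ∎
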